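# Minimizing Legendre quadratic functions over convex sets in Hilbert spaces without asymptotic linearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a quadratic function with a Legendre form over a closed convex set in a Hilbert space. An iterated version of Eaves' condition is shown to hold exactly when the objective is bounded below on some polyhedron containing the constraint set. Under this condition a solution exists, provided that the objective is constant on no finite-dimensional asymptote of the set. This strictly extends the theorem of Tran, Nguyen and Le for asymptotically linear sets. For problems with finite value and no such asymptotes, the condition is also necessary for a robust form of attainment. We also determine all Legendre quadratic functions that attain every finite infimum over closed convex sets without finite-dimensional asymptotes.

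**Keywords:** Quadratic program, Hilbert spaces, Legendre form, Frank–Wolfe theorem, asymptote, solution existence

## 1. Introduction

Let $H$ be a real Hilbert space, $Q$ a bounded self-adjoint operator on $H$, $c\in H$, and $\Delta\subset H$ a nonempty closed convex set. This paper concerns the problem

$$\min\ f(x):=\tfrac12\langle Qx,x\rangle+\langle c,x\rangle\quad\text{s.t. } x\in\Delta. \tag{QP}$$

Write $q(x)=\langle Qx,x\rangle$, $f^*=\inf_\Delta f$ and $K=\{v\in0^+\Delta: q(v)=0\}$, where $0^+\Delta$ is the recession cone. The remaining terms are defined in Section 2.

The existence theory for (QP) starts with Frank and Wolfe [1] and Eaves [2].

**Theorem 1.1.** *If $\Delta\subset\mathbb R^n$ is a polyhedron and $f$ is bounded below on every half-line in $\Delta$, then (QP) has a solution.*

Kummer [3] proved that finite infima are also attained on sums of a compact set and a polyhedral cone. Luo and Zhang [4] added one convex quadratic constraint to a polyhedron, and showed that two can destroy attainment. In 2026, Lee, Li and Pham [5] proved the following conjecture of Belousov and Klatte [6].

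**Theorem 1.2.** *If $\Delta\subset\mathbb R^n$ is given by finitely many linear inequalities and one convex polynomial inequality, and $f^*$ is finite, then (QP) has a solution.*

Martínez-Legaz, Noll and Sosa [7], [8] admit much more general sets by restricting the objective. Related mixed-integer results appear in [9].

**Theorem 1.3.** *If $\Delta\subset\mathbb R^n$ has no asymptotes, $f$ is quasiconvex on $\Delta$, and $f^*$ is finite, then (QP) has a solution.*

In Hilbert spaces, the polyhedral case with a Legendre form is treated by Bonnans and Shapiro [10]. Dong and Tam [11] considered

$$\Delta=\{x: \tfrac12\langle Q_ix,x\rangle+\langle c_i,x\rangle+\alpha_i\le0,\ i=1,\dots,m\}, \tag{1}$$

with bounded, self-adjoint, positive semidefinite $Q_i$. They proved attainment of finite infima for Legendre forms under *Condition (A)*: $\langle c_i,v\rangle=0$ whenever $v\in K$ and $Q_i\ne0$. Tran, Nguyen and Le [12, Theorem 3.1] generalized this as follows. For finite-dimensional predecessors, see [13], [14].

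**Theorem 1.4.** *If $q$ is a Legendre form, $\Delta$ is asymptotically linear with respect to $K$, and $f^*$ is finite, then (QP) has a solution.*

Our aim is to dispense with asymptotic linearity. For a Legendre form $q$, we prove three results.

* Theorem 3.1 shows that an intrinsic Condition (E) is equivalent to boundedness below of $f$ on some polyhedron containing $\Delta$. It gives a solution if, in addition, $f$ is constant on no asymptote of $\Delta$. This strictly contains Theorem 1.4, and it allows any number of convex polynomial constraints.
* Theorem 3.2 is a converse. Suppose that $\Delta$ has no asymptotes, $f^*$ is finite and (E) fails. Then every polyhedron containing $\Delta$ contains a closed convex set without asymptotes on which $f$ has a finite, unattained infimum.
* Theorem 3.3 lists all objectives whose finite infima are attained on all closed convex sets without asymptotes. The list includes every $f$ with $Q$ invertible and of index one, without any quasiconvexity assumption.

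## 2. Preliminaries

For $d\in H$ put $\ell_d(x)=\langle Qx+c,d\rangle$, so that

$$f(x+d)=f(x)+\ell_d(x)+\tfrac12q(d).$$

**Remark 2.1.** Let $C$ be nonempty, closed and convex. If $f$ is bounded below on every half-line in $C$, and $u\in0^+C$ satisfies $q(u)\le0$, then the formula above gives $q(u)=0$ and $\ell_u\ge0$ on $C$. We also use the standard fact that $v\in0^+C$ whenever $x^k\in C$, $\lambda_k\to0^+$ and $\lambda_kx^k\to v$.

**Definition 2.1** (see [10], [15]). The form $q$ is a *Legendre form* if it is weakly sequentially lower semicontinuous, and $x^k\rightharpoonup x$ together with $q(x^k)\to q(x)$ implies $x^k\to x$.

A subspace $L$ is *isotropic* if $q=0$ on $L$, or equivalently $Q(L)\perp L$. The *index* of $q$ is the largest dimension of a subspace on which $q$ is negative definite.

**Lemma 2.1.** *Let $q$ be a Legendre form.*

*(a) If a bounded net $x_\nu$ converges weakly to $x$, then $\liminf q(x_\nu)\ge q(x)$. If also $\limsup q(x_\nu)\le q(x)$, then $x_\nu\to x$.*

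*(b) For some $\kappa>0$, we have $q\ge\kappa\|\cdot\|^2$ on a closed subspace $H_0$ of finite codimension. Hence isotropic subspaces have dimension at most $\operatorname{codim}H_0$.*

*(c) $Q(H)=(\ker Q)^\perp$.*

*Proof.* By Hestenes' theorem ([15], [10, Proposition 3.79]), $Q=S+F$ with $S,F$ bounded and self-adjoint, $S\ge\kappa I$ for some $\kappa>0$, and $F$ of finite rank. Thus $q(x_\nu)\ge q(x)+\kappa\|x_\nu-x\|^2+o(1)$, which gives (a). For (b), take $H_0=\ker F$. Finally, $Q$ is a Fredholm operator, so its range is closed. ∎

A *polyhedron* is an intersection of finitely many closed half-spaces, the space $H$ included.

**Lemma 2.2.** *Let $P$ be a nonempty polyhedron, $L$ a finite-dimensional subspace, and $T:H\to\mathbb R^m$ a continuous affine map with linear part $T_0$. Then $P+L$ and $T(P)$ are polyhedra, with recession cones $0^+P+L$ and $T_0(0^+P)$.*

*Proof.* Choose a finite-dimensional subspace $V$ containing $L$, the normals defining $P$, and $(\ker T_0)^\perp$. Then $P=(P\cap V)+V^\perp$. Apply the Minkowski–Weyl theorem to $P\cap V$. ∎

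**Definition 2.2** (cf. Klee [16]). A *flat* is a finite-dimensional affine subspace, possibly a point. An *asymptote* of $\Delta$ is a flat that is disjoint from $\Delta$ and at distance zero from it.

For a finite-dimensional subspace $L$, put $\Delta_L=\operatorname{cl}(\Delta+L)$. The flat $y+L$ is an asymptote exactly when $y\in\Delta_L\setminus(\Delta+L)$. So $\Delta$ has no asymptotes if and only if all these sums $\Delta+L$ are closed.

**Definition 2.3** (see [12], [14]). The set $\Delta$ is *asymptotically linear with respect to $K$* if, whenever $x^k\in\Delta$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\rightharpoonup v\in K$, there is $\delta>0$ with $x^k-tv\in\Delta$ for all $t\in(0,\delta)$ and all large $k$.

We need two families of sets without asymptotes. The first is well known in $\mathbb R^n$ (see [6], [8]). Polynomials on $H$ are assumed continuous.

**Lemma 2.3.** *If $g_1,\dots,g_m$ are convex polynomials and $\Delta=\{x:g_i(x)\le0\ \forall i\}$ is nonempty, then $\Delta$ has no asymptotes.*

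*Proof.* We show by induction on $\dim L$ that $\Delta+L$ is closed for all such sets.

Suppose $L\cap0^+\Delta=\{0\}$, and let $x^k+l^k$ converge, with $x^k\in\Delta$ and $l^k\in L$. If $(l^k)$ were unbounded, a subsequence of $x^k/\|l^k\|$ would tend to a unit vector in $L\cap0^+\Delta$. So $(l^k)$ is bounded, and the limit lies in $\Delta+L$.

Otherwise take $0\ne v\in L\cap0^+\Delta$ and $x\in\Delta$. The convex polynomial $t\mapsto g_i(x+tv)$ is bounded above for $t\geq0$, so it equals $g_i(x)-\gamma_it$ with $\gamma_i\ge0$. For any $y\in H$, convexity gives

$$g_i(y+tv)+\gamma_it\le\tfrac12g_i(x)+\tfrac12g_i(2y-x)\qquad(t\in\mathbb R).$$

The left side is convex in $t$, hence constant. Therefore $\Delta+\mathbb Rv=\{y:g_i(y)\le0\text{ whenever }\gamma_i=0\}$. Apply the induction hypothesis to this set and a complement of $\mathbb Rv$ in $L$. ∎

**Lemma 2.4.** *Let $\Gamma$ be nonempty, closed and convex with $0^+\Gamma=\{0\}$. Let $u,v\in H$, and let $\psi:[0,\infty)\to[0,\infty)$ be convex and lower semicontinuous with $\psi(s)/s\to\infty$ as $s\to\infty$. Put*

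$$\Pi=\{su+zv:s\ge0,\ z\ge\psi(s)\}.$$

*Then $\Gamma+\Pi$ is closed and convex and has no asymptotes.*

*Proof.* Convexity is clear. Let $L$ be a finite-dimensional subspace, possibly $\{0\}$. We first show that $\Pi+L$ is closed. If $v\in L$, it equals $\mathbb R_+u+L$. If $v\notin L$, consider a convergent sequence $s_ku+z_kv+l^k$ in it. Along a subsequence with $z_k\to\infty$ we would have $s_k/z_k\to0$, and division by $z_k$ would give $v\in L$. So $z_k$, $s_k$ and $l^k$ are bounded, and the limit lies in $\Pi+L$.

Now let $y^k+w^k$ converge, with $y^k\in\Gamma$ and $w^k\in\Pi+L$. The $w^k$ lie in a finite-dimensional space. They are bounded, since otherwise a subsequence of $y^k/\|w^k\|$ would tend to a unit vector of $0^+\Gamma$. Hence $\Gamma+\Pi+L$ is closed. ∎

## 3. Main results

Define

$$D=\{d\in H: q(d)=0,\ \ell_d\ge0\text{ on }\Delta\},$$

and, for an isotropic subspace $L$,

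$$R(L)=\{u\in0^+\Delta_L: Qu\perp L,\ q(u)\le0\}.$$

Vectors of $D$ need not be recession directions of $\Delta$. For $u\in R(L)$ and $l\in L$ we have $q(u+l)=q(u)$ and $u+l\in R(L)$.

**Condition (E).** $R(L)\subset D+L$ for every isotropic subspace $L$.

For $L=\{0\}$ this is Eaves' condition that $f$ be bounded below on each half-line in $\Delta$. Let $\mathcal P$ be the family of polyhedra containing $\Delta$, and put

$$\hat f=\sup_{P\in\mathcal P}\ \inf_Pf\ \in[-\infty,f^*].$$

**Theorem 3.1.** *Let $q$ be a Legendre form. The following are equivalent:*

*(i) Condition (E) holds;*

*(ii) $f$ is bounded below on some polyhedron containing $\Delta$.*

*If they hold, then $f$ is identically equal to $\hat f$ on some flat at distance zero from $\Delta$. If, moreover, $f$ is constant on no asymptote of $\Delta$, then (QP) has a solution and $f^*=\hat f$.*

The proof rests on the next lemma. Splitting off successive directions of escape to infinity is a known device (see [17], [18]). We apply it to a net that minimizes over the outer polyhedra, so its points need not be feasible.

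**Lemma 3.1.** *Let $q$ be a Legendre form and $G\subset D$. Suppose that $R(L)\subset G+L$ for every isotropic $L$ spanned by vectors of $G$, including $L=\{0\}$. Then $\hat f$ is finite, and $f\equiv\hat f$ on a flat at distance zero from $\Delta$.*

*Proof.* Call a net $(x_\nu)$ *admissible* if it lies eventually in each $P\in\mathcal P$ and $\limsup f(x_\nu)\le\hat f$. To obtain one, choose for each $P\in\mathcal P$ and each real $\alpha>\hat f$ a point of $P$ with $f<\alpha$, and direct the pairs $(P,\alpha)$ by decreasing both entries. Subnets of admissible nets are admissible.

Call a linearly independent family $d_1,\dots,d_j\in G$ *adapted* if its span $L$ is isotropic and some admissible net satisfies

$$x_\nu=y_\nu+\sum_{i=1}^jt_{i\nu}d_i,\qquad y_\nu\perp L,\qquad \frac{t_{i\nu}}{1+\|y_\nu\|}\to+\infty\quad(1\le i\le j). \tag{2}$$

The empty family is adapted. By Lemma 2.1(b), we can fix an adapted family with $j$ maximal, together with its net.

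Every closed half-space containing $\Delta_L$ belongs to $\mathcal P$ and is invariant under translation by $L$. Hence

$$y_\nu\text{ lies eventually in each closed half-space containing }\Delta_L. \tag{3}$$

Since $\{\ell_{d_i}\ge0\}\in\mathcal P$ and $L$ is isotropic, eventually $\ell_{d_i}(y_\nu)=\ell_{d_i}(x_\nu)\ge0$. Also $f(x_\nu)=f(y_\nu)+\sum_it_{i\nu}\ell_{d_i}(y_\nu)$. So (2) shows that, for each fixed $l\in L$, eventually

$$f(x_\nu)\ge f(y_\nu)+\theta\,\ell_l(y_\nu)\qquad\text{for all }\theta\in[0,1+\|y_\nu\|]. \tag{4}$$

After passing to a subnet, $r_\nu=\|y_\nu\|$ either tends to infinity or is bounded.

Suppose $r_\nu\to\infty$. We may assume $u_\nu:=y_\nu/r_\nu\rightharpoonup u\in L^\perp$. As $\Delta_L$ is the intersection of the closed half-spaces containing it, (3) gives $u\in0^+\Delta_L$. Take $\theta=r_\nu$ in (4) and divide by $r_\nu^2$. Since $f(x_\nu)$ is eventually bounded above,

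$$\tfrac12\limsup q(u_\nu)+\langle Qu,l\rangle\le0\qquad\text{for all }l\in L.$$

Thus $Qu\perp L$ and $q(u)\le\limsup q(u_\nu)\le0$, so $u\in R(L)$. By hypothesis, $u=d+\sum_i\lambda_id_i$ with $d\in G$. Because $q(d)=0$ and $Qd\perp L$, the subspace $L'=L+\mathbb Rd=L+\mathbb Ru$ is isotropic. In particular $q(u)=0$, and Lemma 2.1(a) gives $u_\nu\to u$. Hence $\|u\|=1$ and $d\notin L$.

Put $s_\nu=\langle y_\nu,u\rangle$ and $y'_\nu=y_\nu-s_\nu u$. Then $y_\nu'\perp L'$, $s_\nu/r_\nu\to1$, $\|y'_\nu\|/r_\nu\to0$, and

$$x_\nu=y'_\nu+s_\nu d+\sum_i(t_{i\nu}+\lambda_is_\nu)d_i.$$

Each coefficient, divided by $1+\|y'_\nu\|$, tends to $+\infty$. So $d_1,\dots,d_j,d$ is adapted, contrary to maximality.

Therefore $(y_\nu)$ is bounded, and we may assume $y_\nu\rightharpoonup y$. By (3), $y\in\Delta_L$, so $y+L$ is at distance zero from $\Delta$. From (4) with $\theta=1$ and Lemma 2.1(a),

$$\hat f\ge f(y)+\ell_l(y)\qquad\text{for all }l\in L.$$

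It follows that $\hat f$ is finite, that $\ell_l(y)=0$ for all $l\in L$, and that $f\equiv f(y)\le\hat f$ on $y+L$.

Finally, for $P\in\mathcal P$ the set $P+L$ is closed, so it contains $y$. Thus $P$ meets $y+L$, and $\inf_Pf\le f(y)$. This gives $f(y)=\hat f$. ∎

*Proof of Theorem 3.1.* If (i) holds, Lemma 3.1 with $G=D$ gives (ii) and the flat. If this flat is not an asymptote, it contains a point $\bar x\in\Delta$. Then $f(\bar x)=\hat f\le f^*$, so $\bar x$ is a solution.

Conversely, let $f$ be bounded below on $P\in\mathcal P$, and let $u\in R(L)$. By Lemma 2.2, $\Delta_L\subset P+L$ and $u=d+l$ with $d\in0^+P$ and $l\in L$. Since $q(d)=q(u)\le0$, Remark 2.1 applied to $P$ gives $d\in D$. ∎

We now recover Theorem 1.4, with additional conclusions.

**Corollary 3.1.** *Let $q$ be a Legendre form, let $\Delta$ be asymptotically linear with respect to $K$, and let $f$ be bounded below on every half-line in $\Delta$. Then (E) holds and $f$ is constant on no asymptote of $\Delta$. Consequently, $f$ attains its infimum on $\Delta$, and also on every nonempty closed convex subset of $\Delta$ without asymptotes.*

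*Proof.* Let $L$ be isotropic. For $x\in\Delta+L$, let $\pi(x)$ be the point of least norm in $\Delta\cap(x+L)$. We claim that $\|\pi(x)\|\le M(1+\|x\|)$ for some $M$, and adapt the least-norm argument of [12].

If the claim fails, there are $z^k=\pi(x^k)$ with $\|z^k\|/(1+\|x^k\|)\to\infty$. Since $z^k-x^k\in L$, a subsequence of $z^k/\|z^k\|$ converges to a unit vector $v\in L\cap0^+\Delta\subset K$. For large $k$ and small $t>0$, the point $z^k-tv$ belongs to $\Delta\cap(x^k+L)$. It has smaller norm than $z^k$, because $\langle z^k,v\rangle\to\infty$. This contradiction proves the claim.

We deduce that

$$\Delta+L\text{ is closed},\qquad 0^+(\Delta+L)=0^+\Delta+L. \tag{5}$$

Indeed, if $x^k\in\Delta+L$ tends to $x$, then $\pi(x^k)-x^k$ has a cluster point $l\in L$, and $x+l\in\Delta$. If $u\in0^+(\Delta+L)$ and $x\in\Delta$, then $\pi(x+ku)/k$ is bounded in a finite-dimensional space, and its cluster points lie in $0^+\Delta\cap(u+L)$.

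By (5) and Remark 2.1, $R(L)\subset D+L$. A flat on which $f$ is constant has an isotropic direction space, so by (5) it is not an asymptote. Now apply Theorem 3.1, noting that (ii) passes to subsets of $\Delta$. ∎

Property (5) also holds for the sum of a compact convex set and a polyhedral cone, so the convex case of Kummer's theorem follows in the same way.

For the converse results we use a variant of [8, Example 2].

**Lemma 3.2.** *Suppose $q(v)=\langle Qv,e\rangle=0$, $q(e)<0$ and $\ell_v(x^0)>0$. Then $x^0+\mathbb R_+e+\mathbb R_+v$ contains a closed convex set without asymptotes on which $f$ has a finite, unattained infimum.*

*Proof.* Rescale by positive factors so that $\ell_v(x^0)=1$ and $q(e)=-2$. Then $f(x^0+se+zv)=\gamma+z-(s-\rho)^2$ for some constants $\gamma,\rho$. Apply Lemma 2.4 with $\Gamma=\{x^0\}$, $u=e$ and $\psi(s)=(s-\rho)^2+\exp(-s)$. The infimum is $\gamma$, and it is not attained. ∎

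**Theorem 3.2.** *Let $q$ be a Legendre form. Suppose that $\Delta$ has no asymptotes and $f^*$ is finite. Then (E) holds if and only if some polyhedron $P\supset\Delta$ has the following property: $f$ attains its infimum on every nonempty closed convex set $\Delta'\subset P$ without asymptotes on which it is bounded below.*

*Proof.* If (E) holds, choose $P\in\mathcal P$ on which $f$ is bounded below, and apply Theorem 3.1 to $\Delta'$.

Suppose that (E) fails, and fix any $P\in\mathcal P$. We construct a set $\Delta'\subset P$ violating the property.

*Step 1: two directions.* Put $G=D\cap0^+P$. Since $\hat f=-\infty$, Lemma 3.1 gives an isotropic $L$ spanned by $d_1,\dots,d_j\in G$, with $j\ge0$, and a vector $u\in R(L)\setminus(G+L)$. By Lemma 2.2, after adding an element of $L$ to $u$, we may assume $u\in0^+P$. Put

$$v=d_1+\dots+d_j,\qquad a=\ell_v,\qquad b=\ell_u.$$

Then $v\in0^+P$, $q(v)=\langle Qv,u\rangle=0$, and $a\ge0$ on $\Delta$. Since $u\notin G+L$,

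$$u+tv\notin D\qquad\text{for all }t\ge0. \tag{6}$$

Let $x\in\Delta$ satisfy $a(x)=0$. Then every $\ell_{d_i}(x)$ vanishes, so $f$ is constant on each flat $x+su+L$. For $s\ge0$ this flat meets $\Delta$, because $\Delta_L=\Delta+L$. Hence $f(x+su)\ge f^*$ for all $s\ge0$. We conclude that

$$x\in\Delta,\ a(x)=0\quad\Longrightarrow\quad q(u)=0,\ b(x)\ge0. \tag{7}$$

As $u\notin D$, there is therefore $x^0\in\Delta$ with $a(x^0)>0$.

If some $e\in0^+P$ has $\langle Qv,e\rangle=0$ and $q(e)<0$, Lemma 3.2 finishes the proof. So assume that

$$e\in0^+P,\ \langle Qv,e\rangle=0\quad\Longrightarrow\quad q(e)\ge0. \tag{8}$$

In particular $q(u)=0$, and $q$ vanishes on the span of $u$ and $v$.

*Step 2: a planar image.* By (6), there are $x^k\in\Delta$ with $b(x^k)+ka(x^k)<0$ for $k\ge1$. By (7), $a(x^k)>0$. Put $T=(a,b):H\to\mathbb R^2$ and $P_+=P\cap\{a\ge0\}$.

If $b(x^k)$ were unbounded, a subsequence of $T(x^k)/|b(x^k)|$ would tend to $(0,-1)$. Lemma 2.2 would give $w\in0^+P$ with $\langle Qv,w\rangle=0$ and $\langle Qu,w\rangle=-1$. Then $e=u+\varepsilon w$ would violate (8) for small $\varepsilon>0$.

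So, along a subsequence, $T(x^k)\to(0,\beta)$ with $\beta\le0$. Since $T(P_+)$ is closed, $T(p)=(0,\beta)$ for some $p\in P_+$.

*Step 3: a base set.* We construct a closed convex set $\Gamma\subset P_+$ with these properties:

* $0^+\Gamma=\{0\}$, and the sublevel sets of $f$ in $\Gamma$ are bounded;
* $B:=\sup_\Gamma|b|$ is finite, and $b=0$ at the points of $\Gamma$ where $a=0$;
* $b/a$ is unbounded below on $\Gamma_+:=\Gamma\cap\{a>0\}$.

Suppose $\beta=0$. By lifting vertices, choose the convex hull $\Sigma$ of a finite subset of $P_+$ so that $T(\Sigma)=T(P_+)\cap[-1,1]^2$. Let $\Gamma=\{y\in\Sigma:b(y)^2\le a(y)\}$. This set is compact and convex. For each $k$ we have $\theta T(x^k)\in T(\Gamma)$ for all small $\theta>0$. All three properties follow.

Suppose $\beta<0$. By (7), $(0,\beta)\notin T(\Delta)$, so $T(\Delta)$ is not closed. If $H$ were finite-dimensional, the sum of $\Delta$ and the kernel of the linear part of $T$ would be closed, and then $T(\Delta)$ would be closed. Hence $\dim H=\infty$. In the space $H_0$ of Lemma 2.1, choose an orthonormal sequence $(e_n)$ orthogonal to $Qu$, $Qv$, $x^0-p$ and the normals defining $P$. Put

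$$\Xi=\Big\{\xi\in\ell^2:\xi\ge0,\ \sum_n\frac{\xi_n}n=1\Big\},\qquad\sigma(\xi)=\sum_n\frac{\xi_n}{n^2},$$

$$\Gamma=\Big\{p+\sigma(\xi)(x^0-p)+\sum_n\xi_ne_n:\ \xi\in\Xi\Big\}.$$

The set $\Xi$ is closed and convex with recession cone $\{0\}$. The same holds for $\Gamma$, which is its image under an affine isomorphism of $\ell^2$ onto a closed affine subspace. Since $0<\sigma\le1$ on $\Xi$, we have $\Gamma\subset P_+$ and $\Gamma\subset[p,x^0]+H_0$. The last inclusion makes the sublevel sets bounded.

On $\Gamma$ we have $T=(1-\sigma)(0,\beta)+\sigma T(x^0)$, so $a>0$ and $b$ is bounded. At the point of $\Xi$ whose only nonzero entry is $\xi_n=n$, we have $\sigma=1/n$. Along these points $b/a\to-\infty$.

*Step 4: the set $\Delta'$.* By the first property, $f$ is bounded below on $\Gamma$. Fix $\alpha<\inf_\Gamma f$ and define

$$\varphi(s)=\sup_{y\in\Gamma_+}\frac{\alpha-f(y)-sb(y)}{a(y)},\qquad s\ge0. \tag{9}$$

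The numerators are at most $sB$. Suppose that, for some $s$, the quotients tend to $+\infty$ along a sequence $y^k$. Then $a(y^k)\to0$, and eventually $f(y^k)\le\alpha-sb(y^k)$. So $(y^k)$ is bounded. The weak limit $y\in\Gamma$ of a subsequence has $a(y)=0$, hence $b(y)=0$ and $f(y)\le\alpha$, which is impossible.

Thus $\varphi$ is finite. It is convex and lower semicontinuous, and $\varphi(s)/s\to\infty$ by the third property. Let $\psi=1+\max\{\varphi,0\}$, and let $\Delta'=\Gamma+\Pi$ be the set of Lemma 2.4. It is closed and convex, has no asymptotes, and lies in $P$.

For $y\in\Gamma$, $s\ge0$ and $z\ge\psi(s)$,

$$f(y+su+zv)=f(y)+sb(y)+za(y).$$

If $a(y)=0$, this equals $f(y)>\alpha$. If $a(y)>0$, it is at least $\alpha+a(y)>\alpha$.

For large $s$, choose $y_s\in\Gamma_+$ whose quotient in (9) is at least $\varphi(s)-1$. Then $a(y_s)\le sB/(\varphi(s)-1)\to0$, and

$$f(y_s+su+\psi(s)v)\le\alpha+2a(y_s).$$

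Hence $\inf_{\Delta'}f=\alpha$, and this infimum is not attained. ∎

Next we find the objectives for which no condition beyond the absence of asymptotes is needed.

**Theorem 3.3.** *Let $q$ be a Legendre form. The following are equivalent:*

*(i) $f$ attains its infimum on every nonempty closed convex set without asymptotes on which it is bounded below;*

*(ii) Condition (E) holds for every nonempty closed convex set on which $f$ is bounded below;*

*(iii) at least one of the following holds:*

* *(a) $q\ge0$;*
* *(b) $q$ has index one and $c\in Q(H)$;*
* *(c) $q\le0$ and $c\in Q(H)$.*

*If $\dim H\ge4$ and (iii) fails, then $f$ has a finite, unattained infimum on a set given by two convex quadratic inequalities and at most one linear equation.*

*Proof.* (ii)⇒(i) follows from Theorem 3.1.

(iii)⇒(ii). Let $f$ be bounded below on $\Delta$, let $L$ be isotropic, and let $u\in R(L)$. Put $N=\ker Q\cap c^\perp$, so that $N\subset D$. If $L\subset N$, then $f$ is bounded below on $\Delta_L$, and $u\in D$ by Remark 2.1. Otherwise take $v\in L\setminus N$. It suffices to show that $u\in N+\mathbb Rv$.

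In case (a), $Qu=Qv=0$ and $\langle c,v\rangle\ne0$, so the assertion is immediate. In cases (b) and (c), $N=\ker Q$, so $Qv\ne0$. Since $q(v)=0$, this is impossible in case (c).

In case (b), choose $w$ with $\langle Qv,w\rangle=1$. By adding a multiple of $v$, arrange that $q(w)=0$. Then $H=\mathbb Rv\oplus\mathbb Rw\oplus W$, where $W=\{Qv,Qw\}^\perp$. Since $q(v-w)<0$ and the index is one, $q\ge0$ on $W$. From $\langle Qu,v\rangle=0$ we get $u=\lambda v+u'$ with $u'\in W$ and $q(u')=q(u)\le0$. The Cauchy–Schwarz inequality for $q$ on $W$ gives $Qu'\perp W$. Also $Qu'\perp v,w$, so $u'\in\ker Q=N$.

(i)⇒(iii). Suppose (iii) fails. We find $v,e$ with

$$q(v)=\langle Qv,e\rangle=0,\qquad q(e)=-2,\qquad M:=\{x:\ell_v(x)=1\}\ne\emptyset.$$

If $c\notin Q(H)$, Lemma 2.1(c) gives $v\in\ker Q$ with $\langle c,v\rangle=1$, and any $e$ with $q(e)=-2$ will do. If $c\in Q(H)$, then $q$ has index at least two and takes a positive value. Choose $e,e'$ with $q(e)=q(e')=-2$ and $\langle Qe,e'\rangle=0$. There is then $p\in\{Qe,Qe'\}^\perp$ with $q(p)=2$. Take $v=p+e'$. Since $\langle Qv,p\rangle=2$, the set $M$ is nonempty. In both cases Lemma 3.2 shows that (i) fails.

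For the last assertion, fix $x^0\in M$. As $\dim H\ge4$, the space $V=\{Qv,v,e\}^\perp$ contains a unit vector $\bar w$. Each $x\in M$ has a unique representation $x=x^0+zv+se+w$ with $w\in V$, and $f(x)=z+f(x^0+se+w)$. Define on $M$

$$h_\pm(x)=\lambda\|w\|^2\pm\big(s\langle\bar w,w\rangle-1\big)-f(x).$$

The quadratic parts of these functions are

$$s^2-s\langle Qe,w\rangle\pm s\langle\bar w,w\rangle-\tfrac12q(w)+\lambda\|w\|^2,$$

and they are nonnegative for large $\lambda>0$. Composing with the orthogonal projection onto $M$ extends $h_\pm$ to convex quadratic functions on $H$.

On $M$, the inequalities $h_\pm\le0$ say that $f(x)\ge\lambda\|w\|^2+|s\langle\bar w,w\rangle-1|$. The right side is always positive. For $s=k$, $w=\bar w/k$ and a suitable $z$, equality holds with $f(x)=\lambda/k^2$. So the infimum is $0$, and it is not attained. ∎

The next corollary specializes the results to inequality constraints.

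**Corollary 3.2.** *Let $q$ be a Legendre form, let $\Delta$ be given by finitely many convex polynomial inequalities, and let $f^*$ be finite. Then (QP) has a solution in each of the following cases.*

*(a) $f$ is bounded below on a polyhedron containing $\Delta$, for instance the one defined by the affine constraints.*

*(b) $f$ satisfies (iii) of Theorem 3.3.*

*(c) $\Delta$ has the form (1), and for all $v\in K$ and $u\in H$ the relations*

$$\langle Qv,u\rangle=0,\quad q(u)\le0,\quad Q_iu=0\text{ and }\langle c_i,u\rangle\le0\text{ whenever }\langle c_i,v\rangle=0 \tag{10}$$

*imply $Q_iu=0$ for every $i$.*

Condition (A) of [11] clearly implies the condition in (c).

*Proof.* By Lemma 2.3, $\Delta$ has no asymptotes. So (a) and (b) follow from Theorems 3.1 and 3.3.

For (c), it suffices to verify the hypothesis of Lemma 3.1 with $G=K\subset D$. Recall that $0^+\Delta=\{d:Q_id=0,\ \langle c_i,d\rangle\le0\ \forall i\}$. Let $d_1,\dots,d_j\in K$ span an isotropic $L$, let $v\in K$ be their sum, and let $u\in R(L)$.

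If $\langle c_i,v\rangle=0$, then the $i$th constraint is invariant under $L$, so it holds on $\Delta_L$. Hence $u$ satisfies (10), and $Q_iu=0$ for every $i$. For large $t$ we then have $u+tv\in0^+\Delta$ and $q(u+tv)=q(u)\le0$. By Remark 2.1, $u+tv\in K$. ∎

The following modification of [4, Example 2] shows that Theorem 3.1 is strictly stronger than Theorem 1.4.

**Example 3.1.** In $H=\ell^2$, with standard basis $(e_n)$, let

$$f(x)=x_1^2-2\theta x_1x_2+x_3x_4+\sum_{n\ge5}x_n^2,\qquad \Delta=\{x:x_1,x_2\ge0,\ x_1^2\le x_3,\ x_2^2\le x_4\}.$$

The form is Legendre, with index two for $\theta\ne0$.

If $\theta\le0$, then $f\ge0$ on the polyhedron $\{x:x_1,\dots,x_4\ge0\}$. Corollary 3.2(a) gives a solution, and continues to do so after any finite, feasible system of convex polynomial constraints is added.

The earlier theorems do not apply. We have $e_4\in K$, and the feasible points $x^k=ke_2+k^2e_4$ have limit direction $e_4$, while $x^k-te_4\notin\Delta$ for all $t>0$. So asymptotic linearity with respect to $K$ fails, and the same direction violates Condition (A). Theorems 1.2 and 1.3 do not apply even in the first four coordinates: there are two nonlinear constraints, and $f(e_3)=f(e_4)=0<f((e_3+e_4)/2)$.

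If $\theta>0$, then on $\Delta$

$$f(x)\ge x_1^2+(x_1x_2-\theta)^2-\theta^2>-\theta^2.$$

The bound $-\theta^2$ is approached at the points $(1/k,\theta k,1/k^2,\theta^2k^2,0,\dots)$. Thus, in this family, (E) holds exactly when a solution exists.

**Remark 3.1.** The assumption on asymptotes in Theorem 3.1 cannot be omitted, as $x_1^2$ on $\{x\in\mathbb R^2:x_1>0,\ x_1x_2\ge1\}$ shows. Condition (E) is necessary in the sense of Theorem 3.2, but not for the solvability of a single problem: it fails for $x_2-x_1^2$ on $\{x\in\mathbb R^2:x_2\ge x_1^2\}$. In particular, neither of Theorems 1.2 and 3.1 contains the other.

## 4. Conclusion

For Legendre forms, the hypotheses of Theorem 1.4 can be replaced by two strictly weaker requirements: Condition (E), and the absence of asymptotes on which the objective is constant (Theorem 3.1). For problems with finite value and no asymptotes, (E) characterizes the robust attainment property of Theorem 3.2. It follows from boundedness below alone for exactly the three classes of objectives in Theorem 3.3.
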